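# The Price of Sparsity in High-Confidence Oracle Inequalities for Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratkovic and Tingley give a high-probability prediction bound for their sparse estimator, LASSOplus, that is twice the bound for its dense counterpart. We determine how small such a factor can be, over all estimators and in the worst case over fixed designs. Suppose at most $s$ of $K$ effects are non-zero, the errors are Gaussian with known variance, and the estimator may report $ms$ effects for a fixed integer $m$. As $K/s\to\infty$, we find the best bound that fails with probability at most $e^{-t^2/2}$, including its leading constant, uniformly in $t\ge1$. Relative to dense estimation, the price of sparsity is $1+1/m$ up to a critical confidence level, and then rises toward $(1+1/m)^2$. In particular, for $m=1$ the factor two holds down to failure probability $(s/eK)^s$, after which it grows toward four. The upper bound rests on a non-asymptotic inequality for estimating a Gaussian mean from an arbitrary finite set. The estimators depend on $s$ and $t$, and we do not claim that they are efficient to compute.

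**Key Words:** Oracle Inequality, sparse regression, minimax quantile, lower bound, aggregation

## 1 Introduction

A researcher who searches through many candidate effects usually wants to report only a few of them. A short list is easier to interpret than a dense fit, but it cannot hedge among competing explanations of the data. We ask how much predictive accuracy this costs.

The question comes from Ratkovic and Tingley (2016). Their LASSOplus method fits a dense Bayesian model and then sets small effects to zero. Their Proposition 4 states an Oracle Inequality for each stage. Both have a failure probability containing the term $e^{-t^2/2}$, and the bound for the sparse stage is twice that for the dense stage. Those bounds concern one method and contain unspecified constants. They leave open whether another method could improve on the factor two, and whether any method can maintain it as $t$ grows.

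We answer both questions for fixed designs and Gaussian errors with known variance $\sigma^2$. Let at most $s$ of $K$ effects be non-zero, put $\ell=\sqrt{2s\log(eK/s)}$, and allow the estimator $ms$ non-zero coefficients. For fixed $m$, as $K/s\to\infty$ and uniformly in $t\geq1$, the best bound on squared prediction error that is available on every design is $(1+o(1))\sigma^2\Psi_m(\ell,t)$, where

$$
\Psi_m(\ell,t)=\begin{cases}\left(1+\frac1m\right)(\ell+t)^2, & t\le m\ell,\\[4pt] \left(1+\frac1m\right)^2(m\ell^2+t^2), & t\ge m\ell.\end{cases}\tag{1}
$$

For unrestricted estimators the answer is $\Psi_\infty(\ell,t)=(\ell+t)^2$.

We make three contributions. First, we prove that (1), with $\ell=\sqrt{2\log M}$ and no remainder term, is achievable whenever the mean lies in a known set of $M$ points and we may average $m$ of them. Second, we extend this bound to regression and construct designs on which no estimator improves it to first order. Third, we show that a dense Oracle Inequality on any single design can be converted into a sparse one. The conversion selects no more effects than the truth contains, with high probability, and costs a factor near two when $t^2$ is small relative to the original bound.

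Section 2 sets up the problem and reviews earlier bounds. Section 3 treats finitely many candidates, Section 4 gives the regression results, and Section 5 concludes. Proofs are in the appendices.

## 2 Sparse and Dense Oracle Inequalities

### 2.1 Setup

We observe

$$Y=X\beta^o+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N),\qquad \|\beta^o\|_0\le s,$$

where $X$ is a fixed $N\times K$ matrix and $\|\cdot\|_0$ counts non-zero entries. Estimators may be randomized and may depend on $X,s,\sigma$ and $t$. We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard Gaussian density, and $\overline\Phi$ for the standard normal upper tail.

**Definition 1 (The Best Oracle Bound).** *For $m\in\{1,2,\dots,\infty\}$, let $R_m(X;s,t)$ be the infimum of all $R$ for which some estimator with $\|\widehat\beta\|_0\le ms$ satisfies*

$$\sup_{\|\beta^o\|_0\le s}\Pr\left(\|X(\widehat\beta-\beta^o)\|^2>\sigma^2R\right)\le e^{-t^2/2}.$$

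Dividing by $N$ gives the usual per-observation scale. Rescaling columns or applying an isometry does not change $R_m$. Our examples can therefore be centered and standardized.

### 2.2 Three Small Examples

**Zeroing a coefficient.** Take two unit columns with correlation $\rho$ and let $\beta^o=(\beta_1,0)$. Least squares has squared prediction error $\sigma^2\chi^2_2$. Keeping only its first coefficient gives error $\sigma^2\chi^2_1/(1-\rho^2)$, while dropping that coefficient gives error at least $\beta_1^2(1-\rho^2)$. Zeroing coefficients thus has no design-free price, and we must allow the retained effects to be re-estimated.

**Averaging posterior draws.** Under any prior with finite second moment, an average of $m$ independent posterior draws has $1+1/m$ times the expected squared error of the posterior mean. This is Maurey's sampling identity (Pisier, 1981). The factor two for a single draw also appears in Blau and Michaeli (2018).

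**Choosing between two points.** Suppose a scalar mean equals $\pm\sigma r$. Reporting zero always has error $\sigma^2r^2$. A rule that must report one of the two points has error $4\sigma^2r^2$ with probability at least $\overline\Phi(r)$ under one of them.

The second example suggests a price of two and the third a price of four. Equation (1) describes the passage from one to the other.

### 2.3 Existing Bounds

The order $s\log(eK/s)$ for sparse prediction is well established (Raskutti, Wainwright and Yu, 2011; Rigollet and Tsybakov, 2011). Leading constants for risk, or at fixed confidence, are known for orthogonal and isotropic Gaussian designs (Donoho et al., 1992; Su and Candès, 2016; Guo et al., 2024). Ma, Verchand and Samworth (2024) study minimax quantiles, of which Definition 1 is an instance. For sparse regression they determine these quantiles up to constants that depend on a restricted eigenvalue condition.

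Two design-free bounds serve as benchmarks. The first is for best subset selection, $\widetilde\beta$. Comparing its residual sum of squares with that of $\beta^o$ shows that $\|X(\widetilde\beta-\beta^o)\|$ is at most twice the norm of the projection of $\epsilon$ onto the span of the true and selected columns. Gaussian concentration and a union bound over $\binom Ks\le e^{\ell^2/2}$ supports then give

$$\|X(\widetilde\beta-\beta^o)\|\le2\sigma\left(\sqrt{2s}+\sqrt{\ell^2+t^2}\right)\tag{2}$$

with probability at least $1-e^{-t^2/2}$.

The second benchmark, and the closest to our Proposition 1, is $Q$-aggregation (Dai, Rigollet and Zhang, 2012, Corollary 3.1). With $M$ candidates that include the true mean, it has squared error at most $2\sigma^2(2\log M+t^2)$ with the same probability. The same authors obtain the optimal order from greedy combinations of a few candidates.

## 3 Estimation from a Finite Set

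We will use the following form of (1), which follows by minimizing a quadratic:

$$\Psi_m(\ell,t)=\left(1+\tfrac1m\right)^2\min_{0\le c\le1}\left\{\big(t+(1-c)\ell\big)^2+mc^2\ell^2\right\}.\tag{3}$$

The minimizer is $c=\min\{1,(\ell+t)/((m+1)\ell)\}$.

Fix points $\theta_1,\dots,\theta_M\in\mathbb R^N$, an integer $m\ge1$, and numbers $\ell,t>0$ with $M\le e^{\ell^2/2}$. Our first result limits how far apart $m+1$ plausible explanations of the same data can be. It allows arbitrary dependence among them.

**Lemma 1 (Spread of Plausible Candidates).** *Let $\pi$ be a probability vector. Let $I_0,\dots,I_m\in\{1,\dots,M\}$ and $Y\in\mathbb R^N$ be jointly distributed, with each pair $(I_k,Y)$ having density at most $e^{t^2/2}\pi_i\varphi(y-\theta_i)$. Write $\overline\theta_{-k}=m^{-1}\sum_{j\ne k}\theta_{I_j}$. Then*

$$\frac1{m+1}\sum_{k=0}^m\mathbb E\|\theta_{I_k}-\overline\theta_{-k}\|^2\le\Psi_m(\ell,t).$$

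**Proof:** *See Appendix A.*

The proof uses the entropy formula of Föllmer (1985). It builds on the relation between information and estimation error in Gaussian noise (Kadota, Zakai and Ziv, 1971; Guo, Shamai and Verdú, 2005).

If every average of $m$ candidates failed too often, an exchange argument would produce $m+1$ candidates that violate Lemma 1. This gives the following bound.

**Proposition 1 (Oracle Inequality for a Finite Set).** *Let $Y\sim\mathcal N(\theta_i,\sigma^2I_N)$ with $i$ unknown. There is an estimator $\widehat\theta$, always equal to an average of $m$ of the points with repetition allowed, such that*

$$\max_{i\le M}\ \Pr\nolimits_i\left(\|\widehat\theta-\theta_i\|^2>\sigma^2\Psi_m(\ell,t)\right)\le e^{-t^2/2}.$$

**Proof:** *See Appendix B.*

No condition is placed on the dimension, diameter or separation of the points.

## 4 Statistical Limits of Sparse Estimation

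We now return to regression, with $\ell=\sqrt{2s\log(eK/s)}$. We first state matching upper and lower bounds, then consider a single design, and finally compare with earlier work.

### 4.1 The Worst Case over Designs

**Proposition 2 (Upper Bound on Every Design).** *There is an absolute constant $C$ such that, whenever $\log(eK/s)\ge2$, every design $X$, every $t>0$ and every $m\in\{1,2,\dots,\infty\}$ satisfy*

$$R_m(X;s,t)\le\left(1+\frac{C}{\sqrt{\log(eK/s)}}\right)\Psi_m(\ell,t).$$

**Proof:** *See Appendix C.*

**Proposition 3 (Lower Bound for Every Estimator).** *Fix $m\in\{1,2,\dots,\infty\}$ and $\varepsilon>0$. If $K/s$ exceeds a constant depending only on $m$ and $\varepsilon$, then for every $t\ge1$ there is a $K\times K$ design $X$ with*

$$R_m(X;s,t)\ge(1-\varepsilon)\Psi_m(\ell,t).$$

**Proof:** *See Appendix D.*

For finite $m$, the design poses two problems at once. The first is to locate one effect in each of $s$ large blocks. The second is to choose among $m+1$ competing explanations, each of which is usable only if it is given $s$ coefficients. An estimator with $ms$ coefficients must abandon one explanation. The first problem determines the bound up to $t=m\ell$, and the second accounts for all further growth. The design depends on $t$ and is highly collinear.

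**Corollary (The Price of Sparsity).** *Fix an integer $m\geq1$. As $K/s\to\infty$, uniformly in $t\ge1$,*

$$
\frac{\sup_XR_m(X;s,t)}{\sup_XR_\infty(X;s,t)}=o(1)+\begin{cases}1+\frac1m,&t\le m\ell,\\[4pt]\left(1+\frac1m\right)^2\dfrac{m\ell^2+t^2}{(\ell+t)^2},&t\ge m\ell,\end{cases}
$$

*where the suprema run over all designs with $K$ columns.*

Table 1 evaluates the limit. The smallest integer $m$ that keeps the price at or below two for all $t$ is three.

| Effects reported | $t\le\ell$ | $t=2\ell$ | $t=3\ell$ | $t=10\ell$ | $t/\ell\to\infty$ |
|---|---|---|---|---|---|
| $s$ | 2.00 | 2.22 | 2.50 | 3.34 | 4.00 |
| $2s$ | 1.50 | 1.50 | 1.55 | 1.90 | 2.25 |
| $3s$ | 1.33 | 1.33 | 1.33 | 1.51 | 1.78 |

Table 1: **Ratio of the Best Sparse Bound to the Best Dense Bound.**

### 4.2 A Single Design

A particular design may admit a dense bound far below the worst case. That bound can also be transferred to a sparse estimator, without knowing the exact number of true effects.

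**Proposition 4 (From a Dense to a Sparse Oracle Inequality).** *Fix $X$, $t>0$, $\eta\in(0,1)$ and finite numbers $0\le r_0\le\dots\le r_s$. Suppose an estimator $\widehat\mu$ satisfies $\Pr(\|\widehat\mu-X\beta^o\|>\sigma r_k)\le e^{-t^2/2}$ whenever $\|\beta^o\|_0=k\le s$. Then there is an estimator $\widehat\beta$, not depending on $k$, such that for all such $\beta^o$, with probability at least $1-4e^{-t^2/2}$,*

$$\|\widehat\beta\|_0\le k\qquad\text{and}\qquad\|X(\widehat\beta-\beta^o)\|^2\le\sigma^2\left(\frac{2r_k^2}{1-\eta}+\frac{4t^2}{\eta}\right).$$

**Proof:** *See Appendix E.*

If all $r_k$ equal $r>0$, the choice $\eta=t/(r+t)$ gives the bound $\sigma^2(2r^2+6rt+4t^2)$. Guarantees for thresholding and refitting (Zhou, 2010; Belloni and Chernozhukov, 2013) concern practical algorithms but use eigenvalue conditions. Proposition 4 needs none.

### 4.3 Comparison to Existing Bounds

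The square of (2) is $(1+o(1))\,4\sigma^2(\ell^2+t^2)$. Proposition 3 shows that best subset selection is therefore asymptotically optimal among $s$-sparse estimators, in the worst case over designs, when $t\ge\ell$. For smaller $t$, Proposition 2 improves this bound by a factor of up to two.

For a finite set, $Q$-aggregation gives $2(\ell^2+t^2)$, whereas Proposition 1 approaches $(\ell+t)^2$ as $m$ grows. The latter is smaller unless $t=\ell$. On the other hand, $Q$-aggregation is a convex program and allows misspecification and sub-Gaussian errors.

For $m=1$, the two branches of (1) correspond to the two branches of the classical error exponent for orthogonal signals (Gallager, 1968, ch. 8). The tail calculation in Appendix D.3 follows that analysis, and Merhav (2017) gives related lower bounds for exponential moments of estimation error. Proposition 1 shows that the curve suggested by orthogonal signals is achievable for every configuration of points.

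## 5 Conclusion

The factor two that accompanies LASSOplus is the right worst-case price for reporting $s$ effects, but only for $t\le\ell$. Beyond that level the price rises toward four for every estimator. Reporting $ms$ effects both lowers the price and postpones the transition to $t=m\ell$.

These results assume an exactly sparse mean and Gaussian errors of known variance. The estimators come from a minimax argument and are tuned to $t$. We have not determined the price for budgets that are not integer multiples of $s$, or whether one estimator can attain the whole curve at once.

## A Proof of Lemma 1

Throughout the appendices we rescale so that $\sigma=1$, and we write $\delta=e^{-t^2/2}$.

### A.1 The entropy formula

Let $Y$ have finite second moment and finite relative entropy with respect to $\mathcal N(0,I_N)$. Let $G\sim\mathcal N(0,I_N)$ and $U\sim\text{Uniform}(0,1)$ be independent of each other and of everything else. Put

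$$Z_u=\sqrt u\,Y+\sqrt{1-u}\,G,\qquad W=(U,Z_U),\qquad D=Y-\sqrt{\tfrac U{1-U}}\,G.$$

The vector $D$ is integrable. Föllmer's formula (Föllmer, 1985; see also Lehec, 2013) states that, for every $\theta\in\mathbb R^N$,

$$2\,\mathrm{KL}\big(\mathcal L(Y)\,\|\,\mathcal N(\theta,I_N)\big)=\mathbb E\big\|\mathbb E[D\mid W]-\theta\big\|^2.\tag{4}$$

To see this form of it, let $f_u$ be the density of $Z_u$ relative to $\mathcal N(0,I_N)$. The integrated de Bruijn identity gives $2\,\mathrm{KL}(\mathcal L(Y)\|\mathcal N(0,I_N))=\int_0^1u^{-1}\mathbb E\|\nabla\log f_u(Z_u)\|^2du$, and

$$\nabla\log f_u(Z_u)=Z_u-\frac{\mathbb E[G\mid Z_u]}{\sqrt{1-u}}=\sqrt u\;\mathbb E\Big[Y-\sqrt{\tfrac u{1-u}}\,G\,\Big|\,Z_u\Big].$$

This is (4) for $\theta=0$. Replacing $Y$ by $Y-\theta$ gives the general case.

Now let $J$ be a finite-valued variable, jointly distributed with $Y$, and put $v_J=\mathbb E[D\mid W,J]$. If $J'$ is a function of $J$, then $v_{J'}=\mathbb E[v_J\mid W,J']$. Applying (4) conditionally with $\theta=0$ gives

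$$\mathbb E\|v_J-v_{J'}\|^2=\mathbb E\|v_J\|^2-\mathbb E\|v_{J'}\|^2=2\,\mathrm I(J;Y\mid J')\le2\,\mathrm H(J\mid J'),\tag{5}$$

where $\mathrm I$ is mutual information and $\mathrm H$ is entropy. All terms are finite, since conditioning on $J$ raises the average relative entropy by at most $\mathrm H(J)$.

### A.2 Bounding the spread

The density bound in Lemma 1 ensures that $Y$ meets the conditions above. Define

$$v=\mathbb E[D\mid W],\qquad v_k=\mathbb E[D\mid W,I_k],\qquad v_*=\mathbb E[D\mid W,I_0,\dots,I_m].$$

The law of $(I_k,Y)$ has relative entropy at most $t^2/2$ with respect to $\pi_i\varphi(y-\theta_i)$. By the chain rule, $\mathbb E\,\mathrm{KL}(\mathcal L(Y\mid I_k)\|\mathcal N(\theta_{I_k},I_N))\le t^2/2$. Equations (4) and (5) therefore give

$$\mathbb E\|\theta_{I_k}-v_k\|^2\le t^2,\qquad\mathbb E\|v_k-v\|^2\le\ell^2,\qquad\mathbb E\|v_*-v_k\|^2\le m\ell^2.$$

For $c\in[0,1]$ let $z=(1-c)v+cv_*$, which does not depend on $k$. Then

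$$\theta_{I_k}-z=\big\{(\theta_{I_k}-v_k)+(1-c)(v_k-v)\big\}-c\,(v_*-v_k).$$

The term in braces is a function of $(W,I_k)$, and the last term has conditional mean zero given $(W,I_k)$. The two are orthogonal, so

$$\mathbb E\|\theta_{I_k}-z\|^2\le\big(t+(1-c)\ell\big)^2+mc^2\ell^2.$$

Let $\overline\theta$ be the average of all $m+1$ points $\theta_{I_k}$. We have $\sum_k\|\theta_{I_k}-\overline\theta\|^2\le\sum_k\|\theta_{I_k}-z\|^2$ and $\theta_{I_k}-\overline\theta_{-k}=(1+1/m)(\theta_{I_k}-\overline\theta)$. Minimizing over $c$ and using (3) proves the lemma. ∎

## B Proof of Proposition 1

**Reduction to a prior.** Let $\mathcal A$ be the finite set of averages of $m$ points. Randomized rules with values in $\mathcal A$ form a convex, weak* compact set, on which the $M$ error probabilities are continuous and affine. By the minimax theorem, it suffices to show that every prior $\pi$ has Bayes error at most $\delta$.

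Write $\Psi=\Psi_m(\ell,t)$ and $p(y)=\sum_i\pi_i\varphi(y-\theta_i)$, and let $\pi(i\mid y)$ be the posterior. The conditional and overall Bayes errors are

$$\alpha(y)=\min_{x\in\mathcal A}\ \sum_{i:\ \|\theta_i-x\|^2>\Psi}\pi(i\mid y),\qquad\overline\alpha=\int\alpha(y)p(y)\,dy.$$

Suppose, for a contradiction, that $\overline\alpha>\delta$.

**The exchange argument.** Fix $y$ with $\alpha(y)>0$. Consider all laws of $(I_0,\dots,I_m)$ whose one-dimensional marginals are at most $\pi(\cdot\mid y)/\alpha(y)$. They form a non-empty polytope. Let $q_y$ maximize the expectation of $V=\sum_k\|\theta_{I_k}-\overline\theta\|^2$ over this polytope. Taking the maximizer of least Euclidean norm makes the choice measurable in $y$.

For each $k$,

$$V=\sum_{j\ne k}\|\theta_{I_j}-\overline\theta_{-k}\|^2+\frac m{m+1}\|\theta_{I_k}-\overline\theta_{-k}\|^2.\tag{6}$$

Starting from $q_y$, keep the other indices and redraw $I_k$ from the posterior conditioned on $\{i:\|\theta_i-\overline\theta_{-k}\|^2>\Psi\}$. Since $\overline\theta_{-k}\in\mathcal A$, this set has posterior mass at least $\alpha(y)$. The new law therefore lies in the polytope. The first term of (6) is unchanged, so maximality forces

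$$\mathbb E_{q_y}\|\theta_{I_k}-\overline\theta_{-k}\|^2>\Psi\qquad\text{for every }k.\tag{7}$$

**The contradiction.** Draw $Y$ from the density $\alpha(y)p(y)/\overline\alpha$, and then draw the indices from $q_Y$. Each pair $(I_k,Y)$ has density at most

$$\frac{\alpha(y)p(y)}{\overline\alpha}\cdot\frac{\pi(i\mid y)}{\alpha(y)}\le e^{t^2/2}\pi_i\varphi(y-\theta_i).$$

Lemma 1 applies and contradicts (7). ∎

## C Proof of Proposition 2

### C.1 Preliminaries

**Properties of $\Psi_m$.** By (1) and (3),

$$(\ell+t)^2\le\Psi_m(\ell,t)\le(1+1/m)^2(\ell+t)^2.\tag{8}$$

Raising $\ell$ or $t$ by $x\geq0$ raises $\sqrt{\Psi_m}$ by at most $2x$, as one sees by holding $c\ell$ fixed in (3).

**Splitting the noise.** We use the standard cloning device (see Nemirovski, 2000). For $\eta\in(0,1)$ and an independent $G\sim\mathcal N(0,I_N)$, set

$$Y'=Y+\sqrt{\tfrac{1-\eta}\eta}\,G,\qquad Y''=Y-\sqrt{\tfrac\eta{1-\eta}}\,G.\tag{9}$$

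These vectors are independent, with mean $\theta=X\beta^o$ and noise variances $1/\eta$ and $1/(1-\eta)$.

**Shifting the mean.** Suppose an event has probability at most $e^{-(x+d)^2/2}$ under a spherical Gaussian law, with $x,d>0$. If the mean moves by at most $d$ standard deviations, the event has probability at most $e^{-x^2/2}$. Indeed, Hölder's inequality bounds the new probability by $\exp\{-(1-1/q)(x+d)^2/2+(q-1)d^2/2\}$, and we take $q=(x+d)/d$.

### C.2 The estimator

Let $m$ be finite, and put

$$\Lambda=\log(eK/s),\quad\eta=1/\Lambda,\quad t'=\sqrt{t^2+2\log2},\quad\rho=4(\ell+t')/\sqrt\eta,\quad d=\eta(\ell+t').$$

Let $\widetilde\theta$ be the best subset fit to $Y'$. By (2) and $\sqrt{2s}\le\ell$, we have $\|\widetilde\theta-\theta\|\le\rho$ with probability at least $1-\delta/2$.

Fix a maximal $d$-separated subset of the span of each set of $s$ columns. Take as candidates the points of these subsets within $\rho+d$ of $\widetilde\theta$. Comparing volumes, each span contributes at most $(3+2\rho/d)^s$ candidates. Their total number is thus at most $e^{\ell'^2/2}$, where

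$$\ell'^2=\ell^2+2s\log(3+8\Lambda^{3/2}).$$

Apply Proposition 1 to these candidates and $Y''$, with parameters $\ell'$ and $t'+d$. If there are no candidates, report zero. The output has the form $X\widehat\beta$ with $\|\widehat\beta\|_0\le ms$.

When $\|\widetilde\theta-\theta\|\le\rho$, some candidate $\theta^*$ lies within $d$ of $\theta$. Condition on $Y'$, apply the guarantee of Proposition 1 at $\theta^*$, and shift the mean from $\theta^*$ to $\theta$. The conditional failure probability is at most $e^{-t'^2/2}=\delta/2$. Hence, with probability at least $1-\delta$,

$$\|X\widehat\beta-\theta\|\le d+\sqrt{\Psi_m(\ell',t'+d)/(1-\eta)}.$$

Each of $\ell'-\ell$, $t'-t$ and $d$ is at most an absolute constant times $(\ell+t)/\sqrt\Lambda$. The properties of $\Psi_m$ now give the result, with $C$ independent of $m$. For $m=\infty$, use $R_\infty\le R_m$ and let $m$ grow in (8). ∎

## D Proof of Proposition 3

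We first take $m$ finite and write $\Psi=\Psi_m(\ell,t)$. It suffices to prove the bound $(1-7\varepsilon)\Psi$ for $\varepsilon<1/7$. Limits are taken as $K/s\to\infty$ and are uniform in $s$ and $t\ge1$.

### D.1 The design

Split $t$ into $t_1=\min(t,m\ell)$ and $t_2=\sqrt{t^2-t_1^2}$. Substituting in (1) gives

$$\Psi=\left(1+\tfrac1m\right)(\ell+t_1)^2+\left(1+\tfrac1m\right)^2t_2^2.\tag{10}$$

Define

$$n=\left\lfloor\frac K{(m+1)s}\right\rfloor,\quad\lambda=\sqrt{2\log n},\quad\tau=\frac{t_1}{\sqrt s},\quad a=(1-\varepsilon)(\lambda+\tau),$$

$$\kappa=\sqrt{2\log(m+1)},\quad r=(t_2-\kappa)_+,\quad g=\frac ra\sqrt{1+\tfrac1m},\quad h=\frac{\sqrt\Psi}{\varepsilon a}.$$

Note that $\sqrt s\lambda\le\ell$ and $\sqrt s\lambda/\ell\to1$.

Index coefficients by a type $j\in\{0,\dots,m\}$, a block $b\le s$ and a position $i\le n$. Write $S_{jb}=\sum_i\beta_{jbi}$. We define $X$ by listing the coordinates of $X\beta$ in three groups:

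1. *Block coordinates:* $A_{bi}=\sum_j\beta_{jbi}$ for all $b,i$.
2. *Type coordinates:* $gS_{j1}$ for all $j$.
3. *Constraint coordinates:* $h(S_{jb}-S_{j1})$ for all $j,b$, and $h\sum_jS_{jb}$ for all $b$.

For large $K/s$ there are fewer than $K$ rows. Add zero rows and duplicate columns to reach size $K\times K$, which does not change $R_m$.

Draw $J$ uniformly from the types and $I_1,\dots,I_s$ uniformly from the positions, all independently. Set $\beta^o_{JbI_b}=a$ for each $b$, and set all other coefficients to zero. Then block $b$ has mean $a$ at position $I_b$ and zero elsewhere. The type coordinates have mean $ga$ at $J$ and zero elsewhere. The constraint coordinates have fixed means.

The posterior of $(J,I_1,\dots,I_s)$ is therefore a product. Its factors depend on separate, independent parts of the data.

### D.2 The loss of a sparse estimate

Fix any estimator with $\|\widehat\beta\|_0\le ms$. If the loss $\|X(\widehat\beta-\beta^o)\|^2$ is at most $\Psi$, the constraint coordinates give

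$$|\widehat S_{jb}-\widehat S_{j1}|\le\varepsilon a,\qquad\Big|\sum_j\widehat S_{jb}-a\Big|\le\varepsilon a\qquad\text{for all }j,b.\tag{11}$$

In bounding the loss from below we may thus assume (11).

**Type coordinates.** There are $(m+1)s$ pairs $(j,b)$, so some pair contains no selected coefficient. Let $\widehat j$ be the type of the first such pair. By (11), $|\widehat S_{\widehat j1}|\le\varepsilon a$, and the other $m$ values $\widehat S_{j1}$ sum to at least $(1-2\varepsilon)a$. If $J=\widehat j$, the type coordinates contribute at least

$$(1-2\varepsilon)^2\left(1+\tfrac1m\right)g^2a^2=(1-2\varepsilon)^2\left(1+\tfrac1m\right)^2r^2.\tag{12}$$

**Block coordinates.** Let $k_b$ count the non-zero values $\widehat A_{bi}$ in block $b$. Then $\sum_bk_b\le ms$. By (11), $\sum_i\widehat A_{bi}\ge(1-\varepsilon)a$, so $k_b\ge1$.

Let $L=\lceil1/\varepsilon\rceil$. Call block $b$ *missed* if $I_b$ is not among the $L$ positions with the largest $|\widehat A_{bi}|$, breaking ties by index. Consider a missed block.

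- If $k_b\le L$, then $\widehat A_{bI_b}=0$, and the block contributes at least $a^2+(1-\varepsilon)^2a^2/k_b$.
- If $k_b>L$, put $x=|\widehat A_{bI_b}|$. The block contributes at least $(a-x)^2+Lx^2\ge a^2L/(L+1)$.

Both quantities are at least $(1-2\varepsilon)a^2(1+1/k_b)$. If $s'\ge(1-\varepsilon)s$ blocks are missed, the Cauchy–Schwarz inequality shows that together they contribute at least

$$(1-2\varepsilon)a^2\left(s'+\frac{s'^2}{ms}\right)\ge(1-2\varepsilon)^2\left(1+\tfrac1m\right)sa^2.\tag{13}$$

We have $sa^2=(1-\varepsilon)^2(\sqrt s\lambda+t_1)^2$ and $r^2\ge t_2^2-2\kappa t_2=t_2^2-o(\Psi)$. By (10), the right sides of (12) and (13) sum to more than $(1-7\varepsilon)\Psi$ for large $K/s$.

Let $E$ be the event that at least $(1-\varepsilon)s$ blocks are missed and, if $r>0$, that $J=\widehat j$. On $E$ the loss exceeds $(1-7\varepsilon)\Psi$. It remains to show that $\Pr(E)>\delta$.

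### D.3 The probability of a large loss

**Types.** Given the data and the estimator's randomization, the event $J=\widehat j$ has probability at least the smallest posterior mass of a type. Let $w_0,\dots,w_m$ be the possible means of the type coordinates, centered at their average. Each has norm $r$. For a standard Gaussian vector $Z$, we have $\mathbb E\min_j\langle Z,w_j\rangle\ge-\kappa r$. By Jensen's inequality, the smallest posterior mass has expectation

$$\frac1{m+1}\int\min_j\varphi(z-w_j)\,dz=\frac{e^{-r^2/2}}{m+1}\,\mathbb E\,e^{\min_j\langle Z,w_j\rangle}\ge e^{-(r+\kappa)^2/2}.\tag{14}$$

When $r>0$, the right side equals $e^{-t_2^2/2}$.

**Blocks.** The conditional probability of missing block $b$ is at least the posterior mass outside its $L$ largest observations. The expectation of this mass is

$$q=\Pr\big(\text{at least }L\text{ of }Z_2,\dots,Z_n\text{ exceed }a+Z_1\big),$$

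for independent standard normal $Z_i$. Put $d=\varepsilon(\lambda+\tau)/2$, so that $a=\lambda+\tau-2d$. We distinguish two cases.

*Case 1: $\tau<d$.* Then $\tau<\lambda$, so $t_1<\ell$ and $r=0$. Also $a\le(1-\varepsilon/2)\lambda$. The $L$th largest of $Z_2,\dots,Z_n$, divided by $\lambda$, tends to one in probability. Hence $q\to1$. By Markov's inequality, $\Pr(E)\ge1-(1-q)/\varepsilon$, which eventually exceeds $e^{-1/2}\ge\delta$.

*Case 2: $\tau\ge d$.* Form $L$ disjoint groups of size $n'=\lfloor(n-1)/L\rfloor$ from $Z_2,\dots,Z_n$. Since $n'\overline\Phi(\lambda)\le1$, each group has a member above $\lambda$ with probability at least $n'\overline\Phi(\lambda)/2$. Thus

$$q\ge\overline\Phi(a-\lambda)\left(n'\overline\Phi(\lambda)/2\right)^L.$$

For $x\ge0$, $\overline\Phi(x)$ is at least an absolute constant times $e^{-x^2/2}/(1+x)$. Also $(a-\lambda)_+^2\le(\tau-d)^2\le\tau^2-d^2$. For a constant $C_L$ and all large $n$, it follows that

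$$-2\log q\le\tau^2-d^2+C_L\log(2+\lambda+\tau)<\tau^2.$$

Hence $q^s>e^{-t_1^2/2}$. The posterior is a product, and the lower bounds on its factors depend on independent parts of the data. Requiring every block to be missed, and using (14) when $r>0$, gives

$$\Pr(E)\ge q^se^{-t_2^2/2}>\delta.$$

In either case the failure probability, averaged over $\beta^o$, exceeds $\delta$. It therefore exceeds $\delta$ for some $\beta^o$.

### D.4 Unrestricted estimators

For $m=\infty$, use two types, $n=\lfloor K/(2s)\rfloor$ and $t_1=t$, and keep only the block coordinates. Every missed block contributes at least $a^2L/(L+1)$, whatever the sparsity of the estimate. The two cases above show that at least $(1-\varepsilon)s$ blocks are missed with probability greater than $\delta$. The loss is then at least $(1-\varepsilon)^4(\sqrt s\lambda+t)^2$, which proves the claim. ∎

## E Proof of Proposition 4

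### E.1 Selection around a fixed center

Consider finitely many vectors $x_i$ with integer levels $k_i$, and an observation $y\sim\mathcal N(x_i,I_N)$. We claim that some rule $\widehat i$ satisfies, for every $i$,

$$\Pr\nolimits_i\left(k_{\widehat i}\le k_i\ \text{ and }\ \langle x_{\widehat i},x_i\rangle\ge-\tfrac32t^2\right)\ge1-2\delta.\tag{15}$$

As in Appendix B, it suffices to prove this on average under an arbitrary prior $\pi$. Order the candidates by level and retain the first $\delta$ of posterior mass, splitting an atom if needed. Draw $\widehat i$ from the retained part. Any candidate with level below $k_{\widehat i}$ lies wholly in that part, so the first requirement fails with probability at most $\delta$.

For the second, put $f_i=e^{\langle x_i,y\rangle-\|x_i\|^2/2}$, $f=\sum_i\pi_if_i$, and

$$F=\sum_{i,j}\pi_i\pi_jf_if_j\,\mathbf 1\left\{\langle x_i,x_j\rangle<-\tfrac32t^2\right\}.$$

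Let $\mathbb E_0$ denote expectation under $\mathcal N(0,I_N)$. Since $\mathbb E_0f_if_j=e^{\langle x_i,x_j\rangle}$, we have $\mathbb E_0F\le\delta^3$. Given $y$, the second requirement fails with probability at most $\min\{1,F/(\delta f^2)\}\le\sqrt{F/\delta}\,/f$. Its overall failure probability is thus at most $\mathbb E_0\sqrt{F/\delta}\le\delta$. This proves (15).

### E.2 The estimator

Split the noise as in (9), and put $r_k'=r_k/\sqrt{1-\eta}$. Rescaling $\beta^o$ preserves its sparsity. Hence $\widehat\mu(\sqrt{1-\eta}\,Y'')/\sqrt{1-\eta}$ lies within $r_k'$ of $\theta=X\beta^o$ with probability at least $1-\delta$. Fix $d\in(0,\delta)$ and round this estimate, by at most $d$, to a point $z$ of a fixed countable grid.

For each $j\le s$, fix a maximal $d$-separated subset of each span of $j$ columns. Declare its points within $r_j'+2d$ of $z$ to be candidates of level $j$. Apply (15) to the observation $\sqrt\eta\,(Y'-z)$, with $x_i=\sqrt\eta\,(\theta_i-z)$ for the candidates $\theta_i$. Report the selected candidate as $X\widehat\beta$, with $\|\widehat\beta\|_0$ at most its level. If there are no candidates, report zero.

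When the first stage succeeds, some candidate $\theta^*$ of level $k$ lies within $d$ of $\theta$. Replacing the mean $\theta$ by $\theta^*$ changes the law of $Y'$ by at most $d\le\delta$ in total variation. With probability at least $1-4\delta$, the selected level is therefore at most $k$, and $\langle X\widehat\beta-z,\theta^*-z\rangle\ge-3t^2/(2\eta)$. Because the $r_j'$ are non-decreasing, on this event

$$\|X\widehat\beta-\theta\|\le d+\sqrt{2(r_k'+2d)^2+3t^2/\eta}.$$

For sufficiently small $d$, the square of the right side is at most $2r_k'^2+4t^2/\eta$ for all $k\le s$. ∎
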